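# The Tangent Kernel of a Deep ReLU Network Is Stable up to Radius $L^{-21/8}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of lazy training, including those of benign overfitting, keep the weights of a depth-$L$ ReLU network in an $\omega$-neighborhood of initialization on which the gradient is nearly constant. This paper determines how large that neighborhood can be. At every width $m\ge L^5$, the critical radius is $L^{-21/8}$, up to powers of $\log L$. For radii between $L^{-7/2}$ and the critical one, the largest relative change of the gradient and of the neural tangent kernel (NTK) is $\widetilde\Theta(L^{3/2}\omega^{4/7})$. From the critical radius up to $L^{-5/2}$, the kernel can grow by a factor $\exp(\widetilde\Theta(L\omega^{8/21}))$, although the hidden activations hardly move. The upper bound is a multiscale chaining argument over activation patterns. The lower bound is attained next to the boundary of the initial activation region.

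## 1 Introduction

In lazy training, a network is replaced by its linearization in the weights (Jacot et al., 2018; Chizat et al., 2019). For deep ReLU networks, this step is justified by a perturbation lemma that holds uniformly over a neighborhood of initialization (Allen-Zhu et al., 2019; Cao and Gu, 2019). In their study of benign overfitting, Zhu et al. (2023, Lemma 2) use the radius $\omega=O(L^{-9/2}\log^{-3}m)$ and linearize between consecutive iterates. Such a two-point linearization requires the gradient to be stable throughout the neighborhood.

The radii in this literature are sufficient conditions. They leave open a question about the network itself: *at what distance from initialization does the tangent kernel stop being stable, and what happens beyond that distance?* We answer both parts, with upper and lower bounds that match up to powers of $\log L$.

### 1.1 Contributions and technical challenges

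- Theorem 1 gives the largest relative change of the gradient and of the NTK over the $\omega$-neighborhood. It locates a phase transition at $\omega=L^{-21/8}$.
- Above the transition, the same theorem gives the worst-case exponential growth rate of the kernel, which is $\omega^{8/21}$ per layer.
- Corollary 1 gives the optimal coefficient in the two-point linearization lemma over the same range of radii.

**Technical challenges.** The exponent comes from two effects. First, perturbations of size $\omega$ in $p$ consecutive layers can move the activations by $p^{3/2}\omega$, in about $m/p$ directions. These directions suffice to put a fraction $p^{-2}$ of the $pm$ neurons exactly at zero, provided that $p^{3/2}\omega\approx p^{-2}$. Hence a fraction $q\approx\omega^{4/7}$ of the gates can be switched at will.

Second, switching these gates in a coordinated way changes the backward signal by $L^{3/2}q$. The transition occurs when $L^{3/2}\omega^{4/7}\approx1$.

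The main difficulty is to show that no perturbation does better. The fraction of gates that may flip is about $L^{3/2}\omega$, which is much larger than $q$, so counting flips cannot give the answer. We prove that the effects of the remaining flips cancel, uniformly over perturbations that may depend on all the weights.

### 1.2 Related work

**Perturbation bounds near initialization:** Allen-Zhu et al. (2019, Theorem 5) bound the relative change of the gradient and of the kernel by $\widetilde O(L^3\omega^{1/3})$. Their backward estimate, in the form used by Zhu et al. (2023), has relative size $\widetilde O(L^2\omega^{1/3})$ and is small for $\omega\ll L^{-6}$. Estimates of this kind underlie Cao and Gu (2019), Chen et al. (2021) and Zhou et al. (2026).

Li et al. (2025) obtain a linearization error that reads $\widetilde O(L^{8/3}\omega^{4/3}\sqrt m)$ in our scaling. It is smaller than the linear term $L\omega\sqrt m$ for $\omega\ll L^{-5}$. Liu et al. (2020) treat smooth activations through the Hessian. Hanin and Nica (2020) study the fluctuations of the kernel at initialization and after one gradient step, rather than its worst case over a neighborhood.

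**Tools:** Two devices come from Allen-Zhu et al. (2019): bounding a Jacobian by splitting its coordinates into small groups, and separating nearly vanishing neurons from a sparse exceptional set. The volume computation for Gaussian products goes back to Newman (1986); see also Hanin and Paouris (2021). Chaining is due to Dudley (1967), with a martingale version in Rakhlin et al. (2015). Counting tight constraints at a vertex is a standard step in discrepancy theory (Beck and Fiala, 1981). The concentration inequalities and net bounds we use are standard (Vershynin, 2018).

## 2 Problem Settings

### 2.1 Notation

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For a matrix or a tuple of matrices, $\|\cdot\|_F$ is the Euclidean norm of all entries. Put $\lambda=\log L$. We write $a\preceq b$ if $a\le\lambda^cb$ for an absolute constant $c$. The abbreviation w.h.p. refers to a single event of probability at least $1-\exp(-m/L^4)$.

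### 2.2 Network

Fix a unit input $x\in\mathbb R^d$ and let $\phi(s)=\max(s,0)$. The network is
$$h_0=x,\qquad g_l=W_lh_{l-1},\quad h_l=\phi(g_l)\quad(1\le l<L),\qquad f(x;W)=W_Lh_{L-1}.$$
All hidden layers have width $m$.

**Initialization:** The entries of $W^{(0)}$ are independent. They are $\mathcal N(0,2/m)$ in the hidden layers and $\mathcal N(0,1)$ in the output layer.

Gradients are computed by backpropagation with the gates $\operatorname{diag}1\{g_l\ge0\}$. With $\beta_l=\sqrt{2/m}\,\partial f/\partial g_l$,
$$\nabla_{W_l}f=\sqrt{m/2}\;\beta_lh_{l-1}^\top\quad(l<L),\qquad \nabla_{W_L}f=h_{L-1}^\top.\tag{1}$$
The tangent kernel is $K_W(x,\tilde x)=\langle\nabla f(x;W),\nabla f(\tilde x;W)\rangle$.

**Definition 1 ($\omega$-neighborhood and drift).** Let $\mathcal B(\omega)=\{W:\|W_l-W_l^{(0)}\|_F\le\omega\text{ for all }l\}$, and set
$$\kappa(\omega)=\sup_{W\in\mathcal B(\omega)}\frac{K_W(x,x)}{K_{W^{(0)}}(x,x)},\qquad 
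\gamma(\omega)=\sup_{W\in\mathcal B(\omega)}\frac{\|\nabla f(x;W)-\nabla f(x;W^{(0)})\|_F}{\|\nabla f(x;W^{(0)})\|_F}.$$

## 3 Main Results on Kernel Stability

### 3.1 Assumptions

**Assumption 1.** For a sufficiently large absolute constant $C$,
$$m\ge L^5,\qquad \lambda^{C}L^{-7/2}\le\omega\le\lambda^{-C}L^{-5/2},$$
and $L$ exceeds an absolute constant.

**Remark:** There is no upper bound on $m$ and no condition on $d$. The assumption is in force throughout the paper.

### 3.2 Theoretical guarantees

Put
$$X=L^{3/2}\omega^{4/7},\qquad \Psi=\min\{X,X^{2/3}\}=\min\{L^{3/2}\omega^{4/7},\,L\omega^{8/21}\}.$$

**Theorem 1.** *Under Assumption 1, with probability at least $1-\exp(-m/L^4)$,*
$$\Psi\preceq\log\kappa(\omega)\preceq\Psi,\qquad\Psi\preceq\log(1+\gamma(\omega))\preceq\Psi.$$
*The upper bounds also hold for the larger neighborhood defined by the spectral norm. The lower bounds use perturbations of rank at most one in each layer, at which $f$ is differentiable.*

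**Remark:** For $\omega=L^{-a}$, the theorem gives two phases.

| Range of $a$ | Largest kernel ratio $\kappa(\omega)$ |
|---|---|
| $21/8<a<7/2$ | $1+L^{3/2-4a/7+o(1)}\to1$ |
| $5/2<a<21/8$ | $\exp(L^{1-8a/21+o(1)})\to\infty$ |

By monotonicity, the kernel is stable for every $a>21/8$ and unstable for every $a<21/8$. For $n$ inputs, a union bound and Cauchy–Schwarz control the whole kernel matrix. With probability at least $1-n\exp(-m/L^4)$, each entry in the first phase changes by $\preceq X$ times the size of the diagonal. For the customary radius $\omega=m^{-1/2}$, the transition is at width $m=L^{21/4}$.

**Corollary 1 (two-point linearization).** *Let $\Xi$ be the least number such that, for all $W,W'\in\mathcal B(\omega)$,*
$$|f(x;W)-f(x;W')-\langle\nabla f(x;W'),W-W'\rangle|\le\Xi\,\|\nabla f(x;W^{(0)})\|_F\,\|W-W'\|_F.$$
*Then w.h.p. $\Psi\preceq\log(1+\Xi)\preceq\Psi$.*

### 3.3 Proof sketch of Theorem 1

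The theorem follows from four lemmas, which are proved in full in the appendix. The first two give the upper bound and hold on the spectral-norm neighborhood.

**Lemma 1.** *W.h.p. $\|h_l\|$ and $\|\beta_l\|$ are $1+O(L^{-3/4})$ at $W^{(0)}$, and $\|h_l(W)-h_l(W^{(0)})\|\preceq L^{3/2}\omega$ for all $l$ and all $W$ in the neighborhood.*

**Lemma 2.** *There is a constant $c_0$ such that w.h.p. the following hold for all $W$ in the neighborhood.*

*(a) If $X\le\lambda^{-c_0}$, then $\big(\sum_l\|\beta_l(W)-\beta_l(W^{(0)})\|^2\big)^{1/2}\preceq X\sqrt L$.*

*(b) In all cases, $\log\max_l\|\beta_l(W)\|\preceq1+X^{2/3}$.*

The next lemma produces gates that can be switched freely.

**Lemma 3.** *There is an integer $p$ with $\omega^{-2/7}\le p\preceq\omega^{-2/7}$ for which the following holds w.h.p. In every interval of $p$ hidden layers there are weight perturbations, of rank at most one and norm at most $\omega/2$, that*

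- *move at least $\lceil m/p\rceil$ preactivations to zero and reverse no sign;*
- *change each $h_l$ by at most $1/L$, and leave the last $h_l$ of the interval unchanged.*

*They depend only on the initial forward pass and the matrices of the interval.*

Call $0/1$ diagonal matrices $D'_l$ *compatible* with $W^*$ if $D'_lg_l(W^*)=h_l(W^*)$ for all $l<L$.

**Lemma 4.** *W.h.p., applying Lemma 3 on suitable disjoint intervals gives a point $W^*$ and compatible gates $D'$ whose backpropagated vectors satisfy*
$$\frac1{L-1}\sum_{l<L}\log\|\beta'_l\|\succeq\Psi.$$

*Proof of Theorem 1.* By (1) and Lemma 1,
$$K_{W^{(0)}}(x,x)=\tfrac m2(L-1)\big(1+O(L^{-3/4})\big).$$
Since $\sqrt\kappa\le1+\gamma$, it suffices to bound $\gamma$ from above and $\kappa$ from below.

If $X\le\lambda^{-c_0}$, then (1), Lemma 1 and Lemma 2(a) give $\gamma\preceq X+L^{3/2}\omega\preceq X$. Otherwise $1+X^{2/3}\preceq\Psi$, and Lemma 2(b) gives $\log(1+\gamma)\preceq\Psi$.

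For the lower bound, take $W^*$ and $D'$ from Lemma 4. For $s>0$ and $l<L$, set $h_0^s=x$ and
$$g^s_l=g_l(W^*)+s(2D'_l-\mathrm{Id})\mathbf 1,\qquad h^s_l=\phi(g_l^s),$$
$$W^s_l=W_l^{(0)}+\frac{(g_l^s-W_l^{(0)}h^s_{l-1})(h^s_{l-1})^\top}{\|h^s_{l-1}\|^2}.$$
Leave the output layer unchanged. The network $W^s$ has nonzero preactivations $g^s$ and gates $D'$. As $s\downarrow0$, it tends to $W^*\in\mathcal B(\omega/2)$, and its gradient tends to (1) evaluated at $\beta'$ and $h(W^*)$.

Jensen's inequality now gives
$$\log\kappa\ge\frac2{L-1}\sum_{l<L}\log\|\beta_l'\|-O(L^{-3/4})\succeq\Psi,$$
because $\Psi\ge L^{-1/2}$. ∎

## 4 Conclusion and limitations

The tangent kernel of a deep ReLU network is uniformly stable up to radius $L^{-21/8}$ and can explode beyond it. In terms of the depth exponent, this is the limit of every lazy-training argument that needs a nearly constant gradient on a whole neighborhood.

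The result concerns the worst point of the neighborhood, and we do not claim that gradient descent visits it. The powers of $\log L$ are not optimized, so the statement is asymptotic in depth. Outside the range of Assumption 1, we claim only what follows by monotonicity.

## Appendix introduction

- Appendix A fixes notation and conventions.
- Appendix B proves estimates at initialization.
- Appendix C develops the multiscale approximation.
- Appendix D proves Lemmas 1 and 2.
- Appendix E proves Lemmas 3 and 4.
- Appendix F proves Corollary 1.

## A Symbols and Notation

From now on $W_l$ is the initial matrix, $W_l+\Delta_l$ is the perturbed one, and primes mark perturbed quantities. We multiply the output row by $\sqrt{2/m}$ and append $m-1$ independent $\mathcal N(0,2/m)$ rows. Then layer $L$ has the same form as the others, $f=\sqrt{m/2}\,g'_{L,1}$, $\beta'_L=\mathbf e_1$, and still $\|\Delta_L\|\le\omega$.

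A *neuron* is an element of $[L]\times[m]$, and a *sequence* is a vector $v=(v_1,\dots,v_L)\in\mathbb R^{Lm}$. For a set $Y$ of neurons or layers, $P_Y$ is the coordinate projection and $v_Y=P_Yv$.

For $\tau\in\{0\}\cup[L^{-2},L^{-1}]$, the *reference pass* is defined by $h_0=x$ and
$$g_l=W_lh_{l-1},\qquad D_l=\operatorname{diag}1\{g_l>\tau/\sqrt m\},\qquad h_l=D_lg_l.$$
For $\tau=0$ this is the initial network. Let $S_l=\{j:|g_{l,j}|\le\tau/\sqrt m\}$, and let $S$ be the set of all these neurons.

| Symbol | Definition |
|---|---|
| $D$ | block diagonal matrix with blocks $D_l$ |
| $N$ | $(Nv)_l=W_lv_{l-1}$, with $(Nv)_1=0$ |
| $T$ | $(\mathrm{Id}-ND)^{-1}=\mathrm{Id}+TND$ |
| $J_{l,i}$ | block $(l,i)$ of $T$, equal to $W_lD_{l-1}\cdots W_{i+1}D_i$, with $J_{i,i}=\mathrm{Id}$ |
| $U_{l,i}$ | $D_lW_l\cdots D_{i+1}W_{i+1}$, with $U_{i,i}=\mathrm{Id}$ |

Gaussian conditioning gives
$$W_l=\frac{g_lh_{l-1}^\top}{\|h_{l-1}\|^2}+G_l\Big(\mathrm{Id}-\frac{h_{l-1}h_{l-1}^\top}{\|h_{l-1}\|^2}\Big),\tag{2}$$
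where the $G_l$ have i.i.d. $\mathcal N(0,2/m)$ entries and are independent of each other and of $g$.

Each elementary estimate below fails with probability at most $\exp(-m/L^{15/4})$, after the union bounds stated in its proof. We intersect at most $mL^{O(1)}$ such events. As $m\ge L^5$, this gives the probability in Theorem 1. Exponents hidden in $\preceq$ never depend on the constant $C$ of Assumption 1, which is chosen last.

## B Estimates at initialization

**Lemma 5.** *W.h.p., for all $l$,*
$$\|W_l\|\le3\ \ (l\ge2),\quad\|h_l\|=1+O(L^{-3/4}),\quad\operatorname{rank}D_l=\tfrac m2(1+O(1/L)),\quad|S_l|\le\tau m.$$
*If $\tau=0$ and $v$ is a given vector determined by $W_1,\dots,W_i$, then w.h.p. $\|U_{l,i}v\|=(1+O(L^{-3/4}))\|v\|$ for all $l\ge i$.*

*Proof.* Condition on $W_1,\dots,W_{l-1}$ and fix $v$. The entries of $D_lW_lv$ are i.i.d. and are dominated in absolute value by $\mathcal N(0,2\|v\|^2/m)$ variables. Of a row and its negative, at most one is active, and exactly one if $\tau=0$. Hence
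$$\mathbb E\|D_lW_lv\|^2\le\|v\|^2,\quad\text{with equality if }\tau=0.\tag{3}$$
For $v=h_{l-1}$, the deficit is at most $\tau^2$. Apply Bernstein's inequality in each layer with relative accuracy $L^{-7/4}$. The remaining claims are Chernoff bounds and the standard bound on the norm of a Gaussian matrix. ∎

**Lemma 6.** *W.h.p., for every $k\le4L$ and all sets $Y,Z$ of neurons in a common interval of at most $k$ layers,*
$$\|P_YTNP_Z\|\preceq k^{-1/2}(1+k|Y|/m)^{1/2}(1+k|Z|/m)^{1/2}.\tag{4}$$
*Consequently, for layers $i\le l$ of this interval,*
$$\|P_YTP_{\{i\}}\|\preceq(1+k|Y|/m)^{1/2},\qquad\|J_{l,i}\|,\ \|U_{l,i}\|\preceq\sqrt k,\tag{5}$$
*and $\|T\|\preceq L^{3/2}$.*

*Proof.* Let $s=\lfloor cm/(k\lambda)\rfloor$ for a small constant $c$. Fix unit sequences $y,v$ in the interval, each with at most $s$ nonzero entries. Define $\alpha_l=D_lW_l\alpha_{l-1}+v_l$, starting from zero, so that $(TNv)_l=W_l\alpha_{l-1}$. Stop when $\|\alpha_l\|$ first exceeds $2$.

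Before stopping, (3) bounds the conditional mean of $\|\alpha_l\|^2-\|\alpha_{l-1}\|^2$ by $\|v_l\|^2+4\|v_l\|_1/\sqrt m$. These bounds sum to at most $2$. The centered increment has conditional log-moment generating function $O(\theta^2/m)$ for $|\theta|\le c'm$. By the exponential maximal inequality, stopping has probability $\exp(-\Omega(m/k))$.

Until stopping, $\langle y,TNv\rangle=\sum_l\langle y_l,W_l\alpha_{l-1}\rangle$ is a martingale with Gaussian increments and total conditional variance at most $8/m$. So $|\langle y,TNv\rangle|\le k^{-1/2}$, except with probability $\exp(-\Omega(m/k))$.

The supports and their $1/4$-nets give $\exp(O(s\lambda))$ pairs $(y,v)$. For small $c$, a union bound gives $\|P_YTNP_Z\|\le2k^{-1/2}$ whenever $|Y|,|Z|\le s$. Splitting general sets into pieces of size $s$ proves (4). For the rest, take full layers in (4) and use $T=\mathrm{Id}+TND$. ∎

For $\tau=0$, Lemma 5 applied to the coordinate vectors gives $\|U_{l,i}D_i\|_F^2=\frac m2(1+O(L^{-3/4}))$. Let $\zeta\sim\mathcal N(0,\frac2m\mathrm{Id})$ be independent of this matrix. By (5) and Gaussian concentration, w.h.p.
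$$\|D_iU_{l,i}^\top\zeta\|=1+O(L^{-3/4}).\tag{6}$$
In particular, every row of $J_{l+1,i}=W_{l+1}U_{l,i}D_i$ has this norm, and so does every initial $\beta_i$.

**Lemma 7.** *W.h.p., for every interval $[a,e]$ of $k\ge2$ layers, $D_eJ_{e,a}$ has $O(\lambda m/k)$ singular values larger than $L^{-50}$.*

*Proof.* Condition on $g$. Let $\Pi_l$ project onto the vectors in the range of $D_l$ that are orthogonal to $h_l$, and let $n_l$ be its rank. By (2), $D_eJ_{e,a}$ differs by a matrix of rank at most one from
$$M=\Pi_eG_e\Pi_{e-1}\cdots G_{a+1}\Pi_a.$$
The matrix $\Pi_lG_l$ multiplies the expected squared volume spanned by $s$ vectors by
$$(2/m)^sn_l(n_l-1)\cdots(n_l-s+1)\le\exp\big(O(s/L)-s(s-1)/(2m)\big).$$
The sum of the $\binom ms$ principal minors of order $s$ of $M^\top M$ is at least $\sigma_s(M)^{2s}$. By Markov's inequality, except with probability $\exp(-s)$,
$$\sigma_s(M)^2\le O(m/s)\exp\big(-(k-1)(s-1)/(2m)\big).$$
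Take $s$ to be a large constant multiple of $\lambda m/k$. If $s>m$, there is nothing to prove. ∎

## C Multiscale approximation

Here $\tau\ge L^{-2}$. A *scale* is a power of two. Let $\bar L$ and $k_0$ be the least scales with $\bar L\ge L$ and $k_0\ge\tau^{-1/2}$. The *$k$-blocks* are the intervals $\{ik+1,\dots,(i+1)k\}\cap[L]$. Define
$$\|v\|_{(k)}=\max\{\|v_Y\|:\ Y\text{ lies in one }k\text{-block},\ |Y|\le\lceil m/k\rceil\},$$
$$|v|_k=k^{-1/2}\max_{k\text{-blocks }B}\|v_B\|.$$
Splitting a set $Y$ in one $k$-block into pieces gives
$$\|v_Y\|^2\le(1+k|Y|/m)\|v\|_{(k)}^2.\tag{7}$$
In particular,
$$\|v_l\|\le\sqrt{2k}\,\|v\|_{(k)},\qquad|v_S|_k\le\sqrt{2\tau k}\,\|v\|_{(k)}\quad(k\ge k_0).\tag{8}$$
Let $T_k$ retain the blocks $J_{l,i}$ of $T$ for which $l$ and $i$ lie in the same or in adjacent $k$-blocks. By (5),
$$\|T_ku\|_{(k)}\preceq\min\{\sqrt k\,\|u\|,\ k\max_l\|u_l\|\}.\tag{9}$$

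A random sequence is *adapted* if its $l$-th term is a function of $W_1,\dots,W_l$. A *$k$-codebook* is a finite, deterministically indexed family of adapted sequences with the following property: on each $k$-block, the logarithm of the number of distinct restrictions, counted as random variables, is $\preceq m/k$. Diagonal matrices are identified with sequences.

### C.1 Cancellation within a codebook

**Lemma 8.** *Fix scales $j\le2k\le2\bar L$ and a $j$-codebook of sequences supported on $S$. W.h.p. every member $\rho$ satisfies*
$$\|T_kN\rho\|_{(k)}\preceq(k/j)\,|\rho|_j.$$

*Proof.* Generate the weights recursively as
$$W_{l+1}=W^{\rm I}_{l+1}(\mathrm{Id}-P_{S_l})+W^{\rm II}_{l+1}P_{S_l}$$
from two independent Gaussian families. This does not change their law. Since $D$ vanishes on $S$, the reference pass and $T$ depend only on $W^{\rm I}$, in which we include $W_1$.

Fix a unit sequence $y$ on at most $\lceil m/k\rceil$ neurons of a $k$-block, and put $\pi=T_k^\top y$. Then
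$$\langle y,T_kN\rho\rangle=\sum_l\langle\pi_{l+1},W^{\rm II}_{l+1}\rho_l\rangle=\sqrt{2/m}\sum_l\|\pi_{l+1}\|\,\|\rho_l\|\,\chi_l,$$
where $l$ runs over at most $2k$ consecutive layers. Given $W^{\rm I}$ and $W^{\rm II}_2,\dots,W^{\rm II}_l$, the variable $\chi_l$ is standard normal, or is set to zero if its coefficient vanishes. Thus $\mathbb E\exp(\sum_l\chi_l^2/4)\le2^k$.

These layers meet at most $4k/j$ of the $j$-blocks. Take a union bound over the restrictions of $\rho$, the support of $y$, and a $1/2$-net for $y$. The logarithm of the number of choices is $\preceq km/j^2$, so w.h.p. $\sum_l\chi_l^2\preceq km/j^2$ for all of them.

Finally, $\|\pi_l\|\preceq1$ by (5), and $\sum_l\|\rho_l\|^2\le4k|\rho|_j^2$. Cauchy–Schwarz completes the proof. ∎

### C.2 Chaining

**Lemma 9.** *Fix a scale $R\in[k_0,\bar L]$ and an initial segment $I$ of an $R$-block. All sequences are set to zero outside $I$. For each scale $k\in[k_0,R]$, fix a $k$-codebook of $0/1$ diagonal matrices supported on $S$. Assume $\tau L\le\lambda^{-c}$ for a sufficiently large constant $c$.*

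*W.h.p. the following holds for all $w,u,r$ such that*
$$w=T(u+Nr)\text{ on }I,\qquad\|u\|,\|r\|\le L^{10},\qquad|\operatorname{supp}r\setminus S|\le m/\bar L,$$
*and for all maps $\psi_k$, each of which is either $v\mapsto\phi(g+v)_S$ or a member of the given $k$-codebook. Put*
$$\mathcal E=\sqrt\tau\,\|u\|+R^{-3/2}\|r_S\|+\max_{k_0\le k\le R}\frac{|r_S-\psi_k(w)|_k}{k}+L^{-20}.$$

*(a) $\|w-Tu\|_{(R)}\preceq R\,\mathcal E+R^{-1/2}\|r_{S^c}\|$.*

*(b) For each scale $k\in[k_0,R]$, some member $\alpha^{(k)}$ of a fixed $k$-codebook satisfies*
$$\|w-N\alpha^{(k)}\|_{(k)}\preceq k\big(\mathcal E+\max_l\|u_l\|\big).$$

*Proof.* **Step 1: rounding.** Round the entries of $r$ toward zero to the grid $L^{-40}m^{-1/2}\mathbb Z$, and call the result $\hat r$. Then $\|r-\hat r\|\le L^{-39}$. On $s\ge m/L^3$ given coordinates, a volume bound leaves $L^{O(s)}$ possible values. So $\hat r_{S^c}$ lies in a deterministic set of size $\exp(O(\lambda m/L))$.

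A $k_0$-block contains at most $\tau k_0m\le4m/k_0$ neurons of $S$. Assigning grid values to the first $\lfloor\tau m\rfloor$ elements of each $S_l$, in index order, shows that $\hat r$ lies in a fixed $k_0$-codebook.

**Step 2: the distant past.** Let $B$ be a $k$-block with predecessor $[a,e]$. For $l\in B$,
$$\big((T-T_k)(u+Nr)\big)_l=J_{l,e}\,D_eJ_{e,a}\,y,\qquad y=\sum_{i<a}J_{a,i}(u+Nr)_i,$$
and $\|y\|\le L^{13}$. By Lemma 7, $D_eJ_{e,a}y$ is within $L^{-37}$ of the span of the top $O(\lambda m/k)$ left singular vectors of $D_eJ_{e,a}$. These vectors are determined by $W_1,\dots,W_e$.

Round the coordinates in this basis to a fixed $L^{-30}$-net of the ball of radius $L^{14}$, and apply $J_{l,e}$. Doing so for every $B$ gives a member $z^{(k)}$ of a fixed $k$-codebook with
$$\|z^{(k)}-(T-T_k)(u+Nr)\|\le L^{-21}.$$

**Step 3: from coarse to fine.** Put $r^{(2R)}=\hat r_{S^c}$. For $k=R,R/2,\dots,k_0$, define
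$$w^{(k)}=z^{(k)}+T_kNr^{(2k)},\qquad r^{(k)}=\hat r_{S^c}+\psi_k(w^{(k)}).$$
Finally put $r^{(k_0/2)}=\hat r$.

Once $\hat r_{S^c}$ and the codewords $z^{(j)},\psi_j$ are fixed, these sequences are adapted. Every term of $w_l^{(k)}$ begins with the factor $W_l$, so $w^{(k)}=N\alpha^{(k)}$ with $\alpha^{(k)}$ adapted.

The operator $T_jN$ looks back at most $2j$ layers. Hence, on one $k$-block, $r^{(k)}$ and $\alpha^{(k)}$ depend only on $\hat r_{S^c}$ and, for each scale $j\ge k$, on the restrictions of $z^{(j)},\psi_j$ to $O(1)$ of the $j$-blocks. Since $\sum_{j\ge k}m/j\le2m/k$, both lie in fixed $k$-codebooks. Each difference $r^{(j/2)}-r^{(j)}$ therefore lies in a fixed $j$-codebook supported on $S$.

**Step 4: closing the estimate.** Let
$$E=\max_{k_0/2\le j\le2R}\frac{|(r-r^{(j)})_S|_j}{j}.$$
As $|\cdot|_j\le|\cdot|_{j/2}$, we have $|r^{(j/2)}-r^{(j)}|_j\le2jE$. Apply Lemma 8 to the $O(\lambda)$ terms of
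$$\hat r-r^{(2k)}=\sum_{k_0\le j\le2k}\big(r^{(j/2)}-r^{(j)}\big).$$
This gives
$$\|T_kN(\hat r-r^{(2k)})\|_{(k)}\preceq kE.\tag{10}$$
Up to an error of norm $L^{-20}$, the difference $w-w^{(k)}$ equals $T_ku+T_kN(\hat r-r^{(2k)})$. Therefore
$$\|w-w^{(k)}\|_{(k)}\preceq\|T_ku\|_{(k)}+kE+L^{-20}.\tag{11}$$
Each $\psi_k$ is $1$-Lipschitz in every coordinate. So (8), (9) and (11) give, for $k_0\le k\le R$,
$$\frac{|(r-r^{(k)})_S|_k}k\le\frac{|r_S-\psi_k(w)|_k}{k}+\sqrt{\frac{2\tau}k}\,\|w-w^{(k)}\|_{(k)}\preceq\mathcal E+\sqrt{\tau L}\,E.$$
The terms $j=k_0/2$ and $j=2R$ of $E$ are at most $\mathcal E$. Since $\tau L\le\lambda^{-c}$, the last term can be absorbed, and $E\preceq\mathcal E$.

Part (b) follows from (9) and (11). For (a), write $w-Tu=TNr_S+TNr_{S^c}$. Bound the first term by (10) with $k=R$, and the second by (4). ∎

## D Proofs for the upper bound

Take $\tau=\lambda^{c_1}L^{3/2}\omega$, with the constant $c_1$ chosen below. By Assumption 1, $\tau\ge L^{-2}$ and $\tau L\le\lambda^{c_1-C}$. For large $C$, Lemma 9 applies and $\tau^{3/2}\le L\omega$. Only the bound $\|\Delta_l\|\le\omega$ is used.

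### D.1 Proof of Lemma 1

We prove a stronger statement, which also describes the reachable gates.

**Lemma 10.** *W.h.p. the following hold for every perturbation.*

*(a) $\|g'-g\|_{(\bar L)}\preceq L\omega$, and $D'$ differs from $D$ on at most $m/\bar L$ neurons outside $S$.*

*(b) For each scale $k\in[k_0,\bar L]$, there is a $0/1$ diagonal matrix $\Gamma_k$, supported on $S$ and taken from a fixed $k$-codebook, with the following property. If $k\le\omega^{-2/7}$, then $\Gamma_k=P_SD'$. Otherwise the two differ on $\preceq k^{5/2}\omega m$ neurons of each $k$-block.*

*Proof.* Put $w=g'-g$, $u_l=\Delta_lh'_{l-1}$ and $r=\phi(g')-Dg'$. Then $w=T(u+Nr)$ and $r_S=\phi(g+w)_S$. Outside $S$ we have $|r|\le|w|$ entrywise, and a gate can change, or $r$ be nonzero, only where $|w|>\tau/\sqrt m$.

(a) We show by induction on $e$ that $A:=\|w_{[1,e]}\|_{(\bar L)}$ is less than $\tau/\sqrt{\bar L}$. This bound implies that at most $m/\bar L$ entries of $w_{[1,e]}$ exceed $\tau/\sqrt m$ in absolute value. By (8), it also gives
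$$\|h_l'-h_l\|\le\|w_l\|+\tau^{3/2}=O(\tau)\qquad(l\le e).\tag{12}$$

Assume the bound for $e-1$. Then $\|u_l\|\le2\omega$ and $\|w_l\|=O(1)$ for $l\le e$. Delete the entries of $r_e$ outside $S$, which does not affect $w_{[1,e]}$. Lemma 9 now applies with $I=[1,e]$, $R=\bar L$ and $\psi_k(v)=\phi(g+v)_S$.

We have $\|r_{S^c}\|\le A$ and, by (8), $\|r_S\|=O(\sqrt L\,\tau^{3/2}+L\sqrt\tau A)$. Hence $\mathcal E=O(\omega+\sqrt{\tau/L}\,A)$. Lemma 9(a) and (9) give
$$A\preceq L\omega+(\sqrt{\tau L}+L^{-1/2})A.$$
So $A\preceq L\omega$, with an exponent independent of $c_1$. Choosing $c_1$ larger than this exponent closes the induction.

(b) Now $\mathcal E\preceq\omega$. Put $g^{(k)}=g+N\alpha^{(k)}$. Lemma 9(b) gives $\|g'-g^{(k)}\|_{(k)}\preceq k\omega$. Thus, in each $k$-block, all but $\lceil m/k\rceil$ entries satisfy $|g'-g^{(k)}|\le\theta/\sqrt m$, for a deterministic $\theta\preceq k^{3/2}\omega$. At such an entry, the two gates can differ only if $|g^{(k)}|\le\theta/\sqrt m$.

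Write $g_l^{(k)}=W_ly_{l-1}$, where $y=h+\alpha^{(k)}$ and $y_0=x$. By (8), $\|g^{(k)}_l-g_l\|=o(1)$. Since $\|W_l\|\le3$ for $l\ge2$, the selected codeword has $\|y_{l-1}\|\ge1/4$.

Now fix any codeword. Count the entries with $|g^{(k)}|\le\theta/\sqrt m$ in those layers of a $k$-block where $\|y_{l-1}\|\ge1/4$. Given the earlier layers, the entries of $g^{(k)}_l$ are independent Gaussians, each counted with probability $O(\theta)$. So the count exceeds $s$ with probability at most $\exp(O(\theta km)-s)$.

A union bound over the codebook shows that the gates of $g'$ and $g^{(k)}$ differ on
$$\preceq k^{5/2}\omega m+m/k$$
neurons per block. If $k>\omega^{-2/7}$, the first term dominates, and we take $\Gamma_k=P_S\operatorname{diag}1\{g^{(k)}\ge0\}$. Otherwise there are $\preceq m/k$ disagreements per block. Their list has a description of length $\preceq m/k$, so we add it to the codebook and correct them all. ∎

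The statement of Lemma 1 about $W^{(0)}$ follows from Lemma 5 and (6) with $\tau=0$. By (8), (12) and Lemma 10(a), $\|h_l'-h_l\|\preceq L^{3/2}\omega$. This includes the case $\Delta=0$, so the triangle inequality gives the rest. ∎

### D.2 Proof of Lemma 2

Fix a scale $R\in[k_0,\bar L]$ and an $R$-block $I$. For $v$ supported on $I$, let $t$ solve
$$t_l=v_l+(W_l+\Delta_l)D'_{l-1}t_{l-1}$$
on $I$, starting from zero. Put $A=\|t\|_{(R)}$ and normalize so that $\max\{A,\|v\|\}=1$. Then $t=T(u+Nr)$ with
$$u_l=v_l+\Delta_lD'_{l-1}t_{l-1},\qquad r=(D'-D)t.$$
By (8) and Lemma 10(a),
$$\|u-v\|\le2\omega RA,\qquad\|r_S\|\le2R\sqrt\tau A,\qquad\|r_{S^c}\|\le A.$$

Apply Lemma 9 with $\psi_k=\Gamma_k$. The mismatch $r_S-\Gamma_kt$ vanishes for $k\le\omega^{-2/7}$. For $\omega^{-2/7}<k\le R$, we have $Rk^{5/2}\omega\ge1$. Then (7) at scale $R$ and Lemma 10(b) give
$$\frac{|r_S-\Gamma_kt|_k}{k}\preceq\frac{(Rk^{5/2}\omega)^{1/2}}{k^{3/2}}A=\sqrt{R\omega}\,k^{-1/4}A\le\sqrt R\,\omega^{4/7}A.$$
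Using Lemma 9(a), (9) and $R^{-1/2}\le\sqrt{\tau R}$, we obtain
$$\|t-Tv\|_{(R)}\preceq\varepsilon_R\,(A+\sqrt R\,\|v\|),\qquad\varepsilon_R=\sqrt{\tau R}+R^{3/2}\omega^{4/7}.$$
Also $\|Tv\|_{(R)}\preceq\sqrt R\,\|v\|$ on $I$. Therefore, if $\varepsilon_R\le\lambda^{-c}$ for a large constant $c$,
$$\|t\|_{(R)}\preceq\sqrt R\,\|v\|,\qquad\|t-Tv\|_{(R)}\preceq\varepsilon_R\sqrt R\,\|v\|.\tag{13}$$

(a) Take $R=\bar L$. Since $\omega\ge L^{-7/2}$, we have $L^{5/4}\omega^{1/2}\le X$, so $\varepsilon_R\preceq X$. Thus (13) applies when $c_0$ is large.

The entry $(L,1)$ of $t-Tv$ is $\langle\beta'-T^\top\mathbf e_{L,1},v\rangle$. As $v$ is arbitrary, $\|\beta'-T^\top\mathbf e_{L,1}\|\preceq X\sqrt L$. Compare with the same bound for $\Delta=0$.

(b) Let $R\le\bar L$ be the largest scale with $R^{3/2}\omega^{4/7}\le\lambda^{-c}/2$. Then $R\succeq\min\{L,\omega^{-8/21}\}$. Also $R\ge k_0$, because $k_0\le\min\{\bar L,2\omega^{-2/7}\}$.

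By (8) and (13), each perturbed Jacobian within an $R$-block has norm at most $L^2$. A step between blocks has norm at most $4$. Hence $\|\beta_l'\|\le(4L^2)^{1+L/R}$, and $L/R\preceq1+X^{2/3}$. ∎

## E Proofs for the lower bound

Here $\tau=0$, so the reference pass is the initial network.

### E.1 Proof of Lemma 3

Let $k=\lceil\lambda^{c}\omega^{-2/7}\rceil$ and $p=\lceil\lambda^{c}\rceil k$ for a large constant $c$. Split the interval into its first $k$ layers $I_1$, the next $k$ layers $I_2$, and the remainder $[a,e]$.

**A large space of effective perturbations.** Let $Q$ contain the $\lceil m/k^2\rceil$ neurons with the smallest $|g|$ in each layer of $I_2$. By a Chernoff bound, they satisfy $|g|\le4k^{-2}/\sqrt m$. Hence $\|g_Q\|=O(k^{-5/2})$.

Put $M=P_QTP_{I_1}$. By (5), $\|MP_{\{i\}}\|\preceq1$ for each layer $i$, so $\|M\|^2\preceq k$. By (6), $\|M\|_F^2\ge k|Q|/2$. Since $M$ has rank at most $|Q|$, it has $\succeq m/k$ singular values of size at least $\sqrt k/2$. Let $V$ be the span of the corresponding right singular vectors.

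Every $u\in V$ equals $M^\top y$ for some $y$ with $\|y\|\le4\|Mu\|/k$. Therefore
$$\max_i\|u_i\|\preceq\|(Tu)_Q\|/k.\tag{14}$$

**Confining them to the interval.** Require $(Tu)_a$ to be orthogonal to the right singular vectors of $D_eJ_{e,a}$ whose singular values exceed $L^{-50}$. By Lemma 7, this imposes $O(\lambda m/p)$ linear conditions. For large $c$, a subspace of dimension at least $2\lceil m/p\rceil$ remains.

To each $u$ in this subspace, add the entry $u_e=-D_e(Tu)_e$, which has norm at most $L^{-48}\|u\|$. Call the resulting linear space $V'$. For $u\in V'$ we have $D_e(Tu)_e=0$, so $Tu$ is supported on the interval. The bound (14) remains valid.

**Choosing a vertex.** Consider the symmetric polytope
$$\{u\in V':|Tu|\le|g|\text{ entrywise}\}.$$
By (14), its points satisfy $\max_i\|u_i\|\preceq k^{-7/2}$. So it is bounded, and $\max_i\|u_i\|\le\omega/4$ for large $c$.

At a vertex, at least $\dim V'$ constraints are tight. After replacing $u$ by $-u$ if necessary, at least half of them read $Tu=-g$. Thus $g'=g+Tu$ has at least $\lceil m/p\rceil$ zeros and reverses no sign.

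Put $h'=\phi(g')=Dg'$. Then $h'_e=h_e$. By (5), $\|h_l'-h_l\|\preceq p^{3/2}\omega\preceq L^{-10/7}$, so this difference is at most $1/L$. The perturbations $\Delta_l=u_l(h'_{l-1})^\top/\|h'_{l-1}\|^2$ have norm at most $\omega/2$ and produce exactly $g'$. ∎

### E.2 Proof of Lemma 4

Let $q=\lceil m/p\rceil/(pm)\in[p^{-2},2p^{-2}]$. For a large constant $c_2$, let $R$ be the largest multiple of $p$ such that
$$R\le L\lambda^{-c_2},\qquad\varepsilon:=R^{3/2}q\le\lambda^{-c_2}.$$
The value $R=p$ qualifies, by Assumption 1. We have $R\succeq\min\{L,\omega^{-8/21}\}$ and $R\ge\omega^{-2/7}$. Hence, for large $L$,
$$L\varepsilon/R\succeq\Psi,\qquad\varepsilon\succeq L^{-1/2},\qquad\sqrt R\,(R\omega+L^{-7/4})\le\varepsilon^2.\tag{15}$$
The exponents hidden in Steps 1–3 below do not depend on $c_2$.

Stack $n_*=\lfloor(L-1)/(4R)\rfloor$ *stages* of $2R$ layers downward from layer $L-1$. Tile the upper half of each stage by intervals of length $p$, and apply Lemma 3 to each. These perturbations do not interact, since each leaves its last activation unchanged. They define $W^*$.

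We choose the gates stage by stage, starting from the top, where $\|\beta'_L\|=1$.

**Claim.** *There is a constant $c_3$, independent of $c_2$, with the following property. If $[a,e]$ is a stage and $\|\beta'_{e+1}\|\ge1$, then w.h.p. its gates can be chosen so that*
$$\|\beta'_a\|\ge(1+\lambda^{-c_3}\varepsilon)\|\beta'_{e+1}\|,\qquad\|\beta'_l\|\ge(1-\lambda^{c_3}\varepsilon)\|\beta'_{e+1}\|\quad(a\le l\le e).$$
*The choice depends only on $g$ and the matrices $G_l$ with $l>a$.*

To prove the claim, select $\lceil m/p\rceil$ zero neurons in each interval of the stage and call their union $Z$. Put $\mu=|Z|/m=Rq$, so that $\mu R\ge1$ and $\varepsilon=\mu\sqrt R$. Rescale so that $\|\beta'_{e+1}\|=1$.

**Step 1: a fresh Gaussian vector.** Let $b'_l=(W_{l+1}+\Delta_{l+1})^\top\beta'_{l+1}$, so that $\beta_l'=D_l'b_l'$. The vector $\zeta=G_{e+1}^\top\beta'_{e+1}$ is $\mathcal N(0,\frac2m\mathrm{Id})$. It is independent of $g$, of $W_1,\dots,W_e$, and hence of $Z$.

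For compatible gates, $\langle g'_l,\beta'_l\rangle$ does not depend on $l$. Since $g'_{e+1}=g_{e+1}$ and $g'_L=g_L$, we get $|\langle g_{e+1},\beta'_{e+1}\rangle|\le|g_{L,1}|$. Also $\Delta_{e+1}=0$. So (2) gives, w.h.p.,
$$\|b'_e-\zeta\|=O\big(|g_{L,1}|+|\langle h_e,\zeta\rangle|\big)=O(L^{-7/4}).\tag{16}$$
On the stage, define
$$b_l=U_{e,l}^\top\zeta,\qquad t_l=J_{l,a}D_ab_a.$$
By (6), $\|D_lb_l\|=1+O(L^{-3/4})$. By (5), $\|t_Z\|\preceq\sqrt{\mu R}$.

**Step 2: the first-order gain.** For a neuron $\nu=(l,j)$ in the upper half of the stage,
$$b_\nu=\langle U_{e,l}\mathbf e_j,\zeta\rangle,\qquad t_\nu=\langle U_{e,l}y,\zeta\rangle,\qquad y=D_lW_lMM^\top W_l^\top\mathbf e_j,$$
where $M=D_{l-1}J_{l-1,a}$. The following estimates hold w.h.p. for all such neurons.

We have $\|M\|_F^2\ge m/4$. By Lemma 7, only $\preceq m/R$ singular values of $M$ exceed $L^{-50}$. Cauchy–Schwarz then gives $\|MM^\top\|_F^2\succeq mR$.

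The row $W_l^\top\mathbf e_j$ is independent of $M$, and $\|MM^\top\|\preceq R$. By Gaussian concentration, $\|MM^\top W_l^\top\mathbf e_j\|\succeq\sqrt R$. The argument of Lemma 5, applied to the other $m-1$ rows of $W_l$, gives $\|y\|\succeq\sqrt R$.

On the other hand, $|y_j|\le\|J_{l,a}^\top\mathbf e_j\|^2\preceq1$. So the cosine between $y$ and $\mathbf e_j$ is $o(1)$. Apply Lemma 5 to $\mathbf e_j$, to $y/\|y\|$, and to their sum. As functions of $\zeta$, the variables $b_\nu$ and $t_\nu$ are then jointly Gaussian with
$$\operatorname{Var}b_\nu=(2+o(1))/m,\qquad\operatorname{Var}t_\nu\succeq R/m,\qquad\operatorname{Corr}(b_\nu,t_\nu)=o(1).$$

Switching gate $\nu$ changes it by $\sigma_\nu=1-2D_\nu$. Put
$$\Phi=\sum_{\nu\in Z}\big(\min\{\sigma_\nu b_\nu,\ t_\nu/\sqrt R\}\big)_+ .$$
Then $\mathbb E_\zeta\Phi\succeq|Z|/\sqrt m$ and $\mathbb E_\zeta\|b_Z\|^2=O(\mu)$. By (5), the maps $\zeta\mapsto b$ and $\zeta\mapsto t/\sqrt R$ have norm $\preceq R$.

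Gaussian concentration, with exponent $\succeq|Z|/R^2\ge m/L^3$, gives $\Phi\succeq|Z|/\sqrt m$ and $\|b_Z\|=O(\sqrt\mu)$. Switch exactly those gates in $Z$ with $\sigma_\nu b_\nu t_\nu>0$, and write $\Sigma=D'-D$. Then
$$\langle t,\Sigma b\rangle=\sum_{\nu\in Z}(\sigma_\nu b_\nu t_\nu)_+\ge\sqrt R\,\Phi^2/|Z|\succeq\varepsilon.\tag{17}$$

**Step 3: the remaining terms.** Put $\delta_e=b_e'-\zeta$, and $\delta_l=\Delta_{l+1}^\top\beta'_{l+1}$ for $l<e$. With all sequences restricted to the stage, the backward recursion gives
$$b'-b=\delta+(TN)^\top(\Sigma b'+D\delta).\tag{18}$$
Let
$$H=\mu^{-1/2}\|(b'-b)_Z\|+\max_l\|b_l'-b_l\|.$$
Then $\|\Sigma b'\|=O(\sqrt\mu\,(1+H))$. By (15) and (16), $\sqrt R\sum_l\|\delta_l\|=O(\varepsilon^2(1+H))$.

By (4), the norm of $TN$ is $\preceq\varepsilon$ from $Z$ to $Z$. It is $\preceq\sqrt{\mu R}$ between $Z$ and a layer, in either direction, and $\preceq\sqrt R$ between two layers. Substituting in (18) gives $H\preceq\varepsilon(1+H)$. For large $c_2$, it follows that $H\preceq\varepsilon$.

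Since $\sqrt\mu\le\varepsilon$, we obtain $\|\beta'_l-D_lb_l\|\preceq\varepsilon$. This is the second inequality of the claim.

For the first, note that $D'_a=D_a$, and pair layer $a$ of (18) with $D_ab_a$:
$$\big|\langle D_ab_a,\beta'_a-D_ab_a\rangle-\langle t,\Sigma b\rangle\big|\preceq\|t_Z\|\sqrt\mu\,H+\sqrt R\sum_l\|\delta_l\|\preceq\varepsilon^2.$$
For large $c_2$, the gain (17) dominates this error. By (15), it also dominates the error $O(L^{-3/4})$ in $\|D_ab_a\|$. This proves the claim.

**Step 4: all stages.** By the claim, $\log\|\beta'_l\|\ge-2\lambda^{c_3}\varepsilon$ in every stage. At least half of the hidden layers lie below all stages, where nothing is modified. There, (5), (6) and (16) give
$$\log\|\beta_l'\|\ge\tfrac12n_*\lambda^{-c_3}\varepsilon-O(L^{-3/4}).$$
Since $n_*\ge\lambda^{c_2}/8$, taking $c_2>2c_3+1$ makes these layers dominate the average. The average is therefore $\succeq n_*\varepsilon$, which is $\succeq\Psi$ by (15). ∎

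## F Proof of Corollary 1

By Lemma 1, no $h_l$ vanishes on $\mathcal B(\omega)$. Hence all preactivations are nonzero at almost every point, and there (1) is the true gradient. The function $f$ is locally Lipschitz and $\mathcal B(\omega)$ is convex, so $\Xi\le2\gamma(\omega)$. Theorem 1 gives the upper bound.

For the lower bound, both the gates $D'$ of Lemma 4 and the initial gates $D$ are compatible with $W^*$. Let $\mathcal G'$ and $\mathcal G$ be the corresponding backpropagated gradients. By the construction in Section 3.3, each is a limit of true gradients at points tending to $W^*$. Passing to these limits in the definition of $\Xi$ gives, for every $W\in\mathcal B(\omega)$,
$$|\langle\mathcal G'-\mathcal G,W-W^*\rangle|\le2\,\Xi\,\|\nabla f(x;W^{(0)})\|_F\,\|W-W^*\|_F.$$
As $W^*$ is an interior point, $\|\mathcal G'-\mathcal G\|_F\le2\,\Xi\,\|\nabla f(x;W^{(0)})\|_F$.

Since $\omega\|T\|\le1/L$, a Neumann series and Lemma 3 give
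$$\|\mathcal G\|_F=\big(1+O(L^{-3/4})\big)\|\nabla f(x;W^{(0)})\|_F.$$
The proof of Theorem 1 gives $\|\mathcal G'\|_F\ge\exp(\eta)\,\|\nabla f(x;W^{(0)})\|_F$ for some $\eta\succeq\Psi$. Therefore
$$\log(1+\Xi)\ge\log\frac{1+\exp(\eta)}2-O(L^{-3/4})\ge\frac\eta2-O(L^{-3/4})\succeq\Psi.\qquad∎$$
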